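\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\title{Exact Worst-Case Flocking Thresholds for Classes of\\ Asymmetric Networks of Cucker-Smale Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Cucker-Smale networks that are known only through their graph, decaying lower bounds on the weights, and a bound on the expansion rate of the internal dynamics. The weights are bounded, but their upper bound is not prescribed. We ask which initial data flock for every such network. For agents on the line, with strictly decreasing lower bounds, we find the critical velocity spread of every initial configuration. The result covers all strongly connected digraphs whose underlying graph is neither complete bipartite nor a pentagon. For all-to-all networks with distance-dependent lower bounds the threshold has a closed form, which improves the classical flocking condition in every dimension. For lower bounds that depend only on the diameter of the flock, we show that Markov's contraction coefficient is the optimal constant on every strongly connected digraph. For three or more agents, the all-to-all condition of Somarakis, Paraskevas, Baras and Motee is necessary, up to equality, for each individual initial datum in every dimension.
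\end{abstract}

\section{INTRODUCTION}
Flocking theorems for asymmetric networks use very little information about the couplings. Consider $n\geq 2$ agents with positions $x_i\in\R^r$ and velocities $v_i\in\R^r$ that obey
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=g(t,v_i)+\sum_j w_{ij}(t,x)(v_j-v_i),\qquad (x(0),v(0))=(x^0,v^0).
\end{equation}
For $g=0$ and symmetric weights that decay with distance, this is the model of Cucker and Smale \cite{CS}. Without symmetry, the usual analysis replaces the weights by a lower bound and estimates the spread $S(v)=\max_{i,j}\|v_i-v_j\|$. The outcome is a sufficient condition for \emph{flocking}, by which we mean that $S(x(t))$ stays bounded and $S(v(t))\to0$ exponentially. This paper determines how much can be concluded from such a lower bound.

\subsection{Flocking Conditions from Lower Bounds}
The standard condition goes back to Ha and Liu \cite{HL} for symmetric weights, and to Motsch and Tadmor \cite{MT} for asymmetric ones. Somarakis, Paraskevas, Baras and Motee extended it to agents with internal dynamics.

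\begin{thm}[\cite{SPBM}]\label{thm:source}
Equip $\R^r$ with the maximum norm. Let the weights be bounded, with $w_{ij}(t,x)\geq\psi(S(x))$ for all $i\neq j$ and a non-increasing $\psi\geq0$. Let $K$ bound the logarithmic norm of the Jacobian of $g$. Then \eqref{eq:model} flocks if\footnote{In \cite{SPBM} the constant $K$ is evaluated along the solution. The two conventions agree for linear $g$, which is all that our constructions use. The second hypothesis stated there follows from \eqref{eq:source}; see the proof of Lemma \ref{lem:scalar}.}
\begin{equation}\label{eq:source}
S(v^0)<\sup_{d\geq S(x^0)}\int_{S(x^0)}^{d}\big(n\psi(s)-K\big)\,ds.
\end{equation}
\end{thm}

They remark that the same holds with $\psi$ in place of $n\psi$ on \emph{scrambling} graphs, where any two agents are linked or listen to a common third agent. They leave sharper conditions and weaker connectivity for future work. Note that the upper bound on the weights does not enter \eqref{eq:source}.

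\subsection{Our Contributions}
We fix the graph, the constant $K\geq0$ and lower bounds $a_{ij}(x)$ on the weights, which we call \emph{floors}. An initial datum is \emph{safe} if it flocks in every network compatible with this information. No condition expressed in these terms can accept an unsafe datum. All our necessity statements assume a strongly connected graph and floors that decay as in Assumption \ref{as:decay}, which integrable kernels do.

Our main result, Theorem \ref{thm:main}, concerns agents on the line and strictly decreasing floors. It gives a function $\Theta$ such that a datum is safe if $S(v^0)<\Theta(x^0)$ and unsafe if $S(v^0)>\Theta(x^0)$. Complete bipartite graphs and the pentagon are excluded from the second statement. Thus the threshold depends on the velocities only through their spread, but on the positions in full. It is the value of a control problem in which the flock is always split into two rigid groups, and the splitting may have to change along the way.

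For all-to-all networks with $w_{ij}\geq\psi(\|x_i-x_j\|)$, Theorem \ref{thm:ecc} gives the explicit condition
\begin{equation}\label{eq:new}
S(v^0)<\sup_{d\geq0}\int_0^d\Big(\sum_{k=1}^n\psi\big(s+\max_i\|x_i^0-x_k^0\|\big)-K\Big)\,ds.
\end{equation}
It is sufficient in every dimension and norm. On the line, for $n\geq3$, it is also necessary up to equality. Its right-hand side is never smaller than that of \eqref{eq:source}, and can be larger by an arbitrary factor even for $K=0$.

For floors $a_{ij}\psi(S(x))$, Theorem \ref{thm:coef} shows that the best constant in place of $n$ in \eqref{eq:source} is the contraction coefficient of $(a_{ij})$. In the setting of Theorem \ref{thm:source} with $n\geq3$, every datum that strictly violates \eqref{eq:source} is unsafe. On a graph that is not scrambling, only data with equal velocities are safe (Corollary \ref{cor:scr}).

The lower bounds rest on one mechanism. Short increases of the existing weights can make one agent adopt the velocity of another, even against the direction of a link. Repeated often enough, they keep the network in the state where the floors contract least.

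\subsection{Literature Review}
Sufficient conditions on general digraphs are due to Dong and Qiu \cite{DQ} and were refined by Cotil \cite{Cotil}, who treats scrambling graphs separately. Decaying excitation of the links is studied in \cite{CCP}. These works prescribe the weights or use their upper bound, and so they also reach graphs that are not scrambling. An exact description of flocking on the line is known for the symmetric model with a given kernel and $g=0$ \cite{HKPZ}. We are not aware of a corresponding result for uncertain asymmetric weights.

The contraction coefficient is a classical upper estimate \cite{Seneta}, used for flocking and consensus in \cite{MT,SPBM,BPS}. Tight rates for classes of discrete-time consensus algorithms appear in \cite{AB}, and extremal switching between consensus protocols is studied through the maximum principle in \cite{RMB}. We borrow the Lyapunov argument of \cite{HL,SPBM} and the chattering approximation of control theory. We also use a lemma of Nehaniv and Rhodes from semigroup theory, by which a link on a directed cycle can be reversed \cite[Lemma 4]{HNP}.

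\section{Preliminaries}
\noindent{\it Notations:} Let $[n]=\{1,\dots,n\}$. The norm on $\R^r$ is arbitrary unless specified, and is the absolute value for $r=1$. Its logarithmic norm is $\mu(H)=\lim_{h\downarrow0}(\|I+hH\|-1)/h$. For $y,y'\in(\R^r)^n$ we write $y\equiv y'$ if $S(y-y')=0$. For $P\subset[n]$ and $q\in\R^r$, the configuration $\one_Pq$ equals $q$ on $P$ and $0$ elsewhere.

The digraph $G=([n],E)$ has no loops, and $(i,j)\in E$ means that $i$ listens to $j$. Forgetting directions gives the simple graph $\Gamma$. A \emph{weight matrix} is a non-negative matrix that vanishes outside $E$. Matrices are compared entrywise. We set $(L_Wz)_i=\sum_jw_{ij}(z_j-z_i)$. The transition matrix $\Phi_W(t,t_0)$ of $\dot z=L_{W(t)}z$ is stochastic. For stochastic $M,M'$ we have
\begin{equation}\label{eq:stoch}
S(Mz)\leq S(z),\qquad S\big((M-M')z\big)\leq2\|M-M'\|_\infty S(z),
\end{equation}
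and Duhamel's formula gives
\begin{equation}\label{eq:duh}
\|\Phi_W(t,t_0)-\Phi_{W'}(t,t_0)\|_\infty\leq\int_{t_0}^t\|L_{W(u)}-L_{W'(u)}\|_\infty\,du.
\end{equation}

\noindent{\it Cuts and the Contraction Coefficient:} A \emph{cut} is a non-empty proper subset $P\subset[n]$. Its \emph{cost} for a weight matrix $A$ is
\[
c_P(A)=\min_{i\in P}\sum_{k\notin P}a_{ik}+\min_{j\notin P}\sum_{k\in P}a_{jk}=c_{P^c}(A).
\]
The least cost is the continuous-time contraction coefficient,
\begin{equation}\label{eq:eta}
\eta(A)=\min_Pc_P(A)=\min_{i\neq j}\Big(a_{ij}+a_{ji}+\sum_{k\neq i,j}\min\{a_{ik},a_{jk}\}\Big).
\end{equation}
The graph $G$ is scrambling exactly when its adjacency matrix has $\eta>0$.

Call a cut \emph{connected} if $P$ and $P^c$ both induce connected subgraphs of $\Gamma$. When $\Gamma$ is connected, some connected cut attains \eqref{eq:eta}. Indeed, take a minimizing pair $i,j$. Put $k\neq i,j$ with $i$ if $a_{ik}>a_{jk}$, and with $j$ if $a_{jk}>a_{ik}$. This gives two disjoint stars. Then add the remaining vertices one at a time, each to a side that contains one of its neighbors.

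\vspace{0.2cm}
\noindent{\it Copies and Resets:} The \emph{copy} $C_{ij}$ is the stochastic matrix that replaces $z_i$ by $z_j$ and leaves the other entries unchanged. Let $\F$ be the set of finite products of copies $C_{ij}$ with $(i,j)\in E$, including the identity. For a cut $P$ and agents $\alpha\neq\beta$, the \emph{reset} $R^P_{\alpha\beta}$ is defined by
\[
R^P_{\alpha\beta}z=\one_Pz_\alpha+\one_{P^c}z_\beta\equiv\one_P(z_\alpha-z_\beta).
\]
We call $\Gamma$ \emph{flexible} if it is a triangle, or if it is not bipartite and has a vertex of degree at least three.

\section{Flocking Thresholds of Networks with Prescribed Floors}
Fix $G$, a constant $K\geq0$, and floors $A(x)=(a_{ij}(x))$. Here $A(x)$ is a weight matrix that depends continuously on $x$, and $A(x)=A(x')$ whenever $x\equiv x'$. A pair $(g,w)$ is \emph{admissible} if it satisfies the following.

\begin{assum}\label{as:adm}
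The functions $g$, $D_zg$, $w_{ij}$ and $D_xw_{ij}$ are continuous, and $\mu(D_zg(t,z))\leq K$. The weights are bounded, vanish outside $E$, and satisfy $w_{ij}(t,x)\geq a_{ij}(x)$ for all $t,x$.
\end{assum}

Solutions are unique. They are global because $y=\max_i\|v_i\|$ satisfies $\dot y\leq Ky+\|g(t,0)\|$ almost everywhere. By uniqueness, $S(v(t))$ is either identically zero or always positive.

A datum $(x^0,v^0)$ is \emph{safe} if it flocks for every admissible pair. It is \emph{dissolvable} if there is an admissible pair, with $g$ linear and autonomous, for which $S(x(t))\to\infty$ and $\liminf_{t\to\infty} S(v(t))>0$. Dissolving a flock requires the floors to decay.

\begin{assum}\label{as:decay}
There is a continuous non-increasing $\bar\psi:[0,\infty)\to[0,\infty)$ such that
\[
a_{ij}(x)\leq\bar\psi(\|x_i-x_j\|)\qquad\text{and}\qquad\int_0^\infty\frac{\bar\psi(s)}{1+Ks}\,ds<\infty.
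\]
\end{assum}

For $\bar\psi(s)=(1+s)^{-\delta}$ this means $\delta>1$ if $K=0$, and $\delta>0$ if $K>0$.

\subsection{General Floors on the Line}
Let $r=1$. A \emph{route} is a measurable family $(p_P(s))_P$, $s\geq0$, of probability vectors on the set of cuts. Its path and its accumulated cost are
\[
\xi(s)=x^0+\int_0^s\sum_Pp_P(u)\one_P\,du,\qquad J(s)=\int_0^s\Big(\sum_Pp_P(u)\,c_P\big(A(\xi(u))\big)-K\Big)du.
\]
One may think of $s$ as the distance by which a fast group $P$ has advanced on the other agents, and of $J$ as the velocity spread lost in doing so. Define
\begin{equation}\label{eq:Theta}
\Theta(x^0)=\inf_{\text{routes}}\ \sup_{s\geq0}J(s)\ \geq0.
\end{equation}

\begin{assum}\label{as:mono}
If $|x_k'-x_l'|>|x_k-x_l|$ for all $k\neq l$, then $a_{ij}(x')<a_{ij}(x)$ for all $(i,j)\in E$.
\end{assum}

This holds for floors $\psi_{ij}(|x_i-x_j|)$ or $\psi_{ij}(S(x))$ with strictly decreasing $\psi_{ij}$.

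\begin{thm}\label{thm:main}
Let $r=1$.

\noindent(1.) If $S(v^0)<\Theta(x^0)$, then $(x^0,v^0)$ is safe.

\noindent(2.) Let $G$ be strongly connected, with $\Gamma$ neither complete bipartite nor a $5$-cycle, and let Assumptions \ref{as:decay} and \ref{as:mono} hold. If $S(v^0)>\Theta(x^0)$, then $(x^0,v^0)$ is dissolvable with $g(z)=Kz$.
\end{thm}

The proof uses four lemmas, which hold in every dimension and are proved in the Appendix. The first refines the contraction estimate of \cite{MT,SPBM} by decomposing the velocities into level sets.

\begin{lem}\label{lem:ineq}
For an admissible pair, $V(t)=S(v(t))$ satisfies $\dot V\leq\big(K-\eta(A(x))\big)V$ almost everywhere. If $r=1$ and $V>0$, the numbers $p_P=(\min_Pv-\max_{P^c}v)^+/V$ form a probability vector, and
\[
v\equiv V\sum_Pp_P\one_P,\qquad\dot V\leq\Big(K-\sum_Pp_P\,c_P(A(x))\Big)V\quad\text{a.e.}
\]
\end{lem}

The next two show that the decay rate $c_P$ can be realized by raising weights.

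\begin{lem}\label{lem:reset}
Let $G$ be strongly connected, $P$ a cut and $\alpha\neq\beta$.

\noindent(1.) If $P$ is connected, then $R^P_{\alpha\beta}\in\F$ or $R^P_{\beta\alpha}\in\F$. The former holds when $\alpha\in P$ and $\beta\notin P$.

\noindent(2.) If $\Gamma$ is flexible, then $R^P_{\alpha\beta}\in\F$.
\end{lem}

\begin{lem}\label{lem:track}
Let $G$ be strongly connected, $B$ a weight matrix and $T>0$. Let $P$ be a cut, and suppose that $P$ is connected or $\Gamma$ is flexible. Suppose $Rz^0\equiv\one_P\zeta$ for some $R\in\F$ and $\zeta\in\R^r$. Then there are piecewise constant weight matrices $W^N(t)\geq B$ on $[0,T]$ such that
\[
\Delta_N(t)=S\big(\Phi_{W^N}(t,0)z^0-e^{-c_P(B)t}\one_P\zeta\big)
\]
satisfies $\Delta_N(T)+\int_0^T\Delta_N(t)\,dt\to0$ as $N\to\infty$.
\end{lem}

For the last lemma, let $V_0=S(v^0)>0$. Choose agents with $v^0_\alpha-v^0_\beta=V_0q$ and $\|q\|=1$, and a linear functional $\ell$ of norm one with $\ell(q)=1$. A \emph{plan} is a piecewise constant family of cuts $P(s)$, $0\leq s\leq d$, with finitely many pieces, each of positive length. We associate with it
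\[
\xi(s)=x^0+\int_0^s\one_{P(u)}q\,du,\qquad J(s)=\int_0^s\big(c_{P(u)}(A(\xi(u)))-K\big)\,du.
\]
Its \emph{gap} is the minimum of $\ell(\xi_i(d)-\xi_j(d))$ over $i\in P(d)$ and $j\notin P(d)$. A constant plan has gap at least $d-S(x^0)$. A plan is \emph{feasible} if $\Gamma$ is flexible, or if it consists of a single connected cut $P$ with $R^P_{\alpha\beta}\in\F$.

\begin{lem}\label{lem:escape}
Let $G$ be strongly connected and let Assumption \ref{as:decay} hold. Suppose that, for some $m>0$, there are feasible plans with $\max J\leq V_0-m$ and arbitrarily large gaps. Then $(x^0,v^0)$ is dissolvable with $g(z)=Kz$. Moreover, $(x^0,\hat v^0)$ is dissolvable whenever a linear projection $\Pi$ of norm one satisfies $\Pi\hat v_k^0=v_k^0$ for all $k$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $V_0=S(v^0)>0$. A route can \emph{hover} at any configuration $y$: it gives mass $1/2$ to a cheapest cut of $A(y)$ and mass $1/2$ to its complement. Then $\xi\equiv y$ and $dJ/ds=\eta(A(y))-K$. Step a) proves (1.), and the other steps prove (2.).

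\noindent\textit{a) Sufficiency:} Take an admissible pair. The function $s(t)=\int_0^tV$ maps $[0,\infty)$ increasingly onto an interval $[0,s_\infty)$. As functions of $s$, the vectors $p$ of Lemma \ref{lem:ineq} form a route on $[0,s_\infty)$, and
\[
x(t)\equiv\xi(s(t)),\qquad V(t)+J(s(t))\leq V_0.
\]
If $s_\infty=\infty$, then $\Theta(x^0)\leq V_0$, contrary to hypothesis. Hence $s_\infty<\infty$, the spread $S(x(t))$ is bounded, and $\xi(s)$ has a limit $y$. If $\eta(A(y))\leq K$, we could continue the route by hovering at $y$ and again obtain $\Theta(x^0)\leq V_0$. So $\eta(A(x(t)))$ converges to a number larger than $K$, and $V$ decays exponentially by Lemma \ref{lem:ineq}.

\noindent\textit{b) Graphs That Are Not Scrambling:} The adjacency matrix has a connected cut $P$ of cost zero, so $c_P(A(x))=0$ for all $x$. After exchanging $\alpha$ and $\beta$ if necessary, Lemma \ref{lem:reset} makes the constant plan $P$ feasible. It has $J(s)=-Ks\leq0$, and Lemma \ref{lem:escape} applies.

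From now on $G$ is scrambling, so $\Gamma$ has diameter at most two. A bipartite graph of diameter at most two is complete bipartite. An odd cycle of diameter at most two is a triangle or a $5$-cycle. Therefore $\Gamma$ is flexible and all plans are feasible. We order $\alpha,\beta$ so that $q=1$.

\noindent\textit{c) Reaching a Large Spread:} Choose $m>0$ and a route with $\sup J\leq V_0-3m$. We claim that for every $\rho>0$ there is a route on a bounded interval, with $J\leq V_0-2m$, that ends at spread at least $(n-1)\rho$. This is clear if $S(\xi(s))$ is unbounded, so assume that it is bounded.

Since $\int_0^s(\eta(A(\xi))-K)\leq J(s)$ is bounded above, $\liminf_{s\to\infty}\eta(A(\xi(s)))\leq K$. By compactness there are $y$ and $s_\nu$ with $S(\xi(s_\nu)-y)\to0$ and $\eta(A(y))\leq K$. Number the agents so that $y_1\leq\dots\leq y_n$, and set $y'_k=y_k+k\varepsilon$ with $\varepsilon>0$. All mutual distances strictly increase. Since $G$ is scrambling, the sums that define the cost of a cheapest cut of $A(y)$ contain at least one link. Assumption \ref{as:mono} therefore gives $\eta(A(y'))<K$.

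Singleton cuts lead from $\xi(s_\nu)$ to a translate of $y'$ in length at most $nS(y'-\xi(s_\nu))$. Every cut costs at most $n\bar\psi(0)$. For small $\varepsilon$ and large $\nu$, this detour therefore adds at most $m$ to $J$. Put $d_1=(n-1)\rho+S(y')$. Hover at $y'$ until $J\leq V_0-2m-n\bar\psi(0)d_1$, and then follow any one cut for length $d_1$. This proves the claim.

\noindent\textit{d) From Routes to Plans:} Divide the interval of this route into short subintervals $I$. On each of them use the cuts in turn, giving $P$ the length $\int_Ip_P$. The resulting plan has the same endpoint. As the mesh tends to zero, its $\xi$ and $J$ converge uniformly to those of the route, because $A$ is uniformly continuous on compact sets.

At the endpoint, two consecutive positions are at least $\rho$ apart. Append a short piece whose cut consists of the agents to the right of this interval. We obtain a plan with gap at least $\rho$ and $\max J\leq V_0-m$. Since $m$ does not depend on $\rho$, Lemma \ref{lem:escape} completes the proof.
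\end{proof}

Step b) used neither $r=1$, nor Assumption \ref{as:mono}, nor the restriction on $\Gamma$. It shows that, among strongly connected graphs, the connectivity requirement of \cite{SPBM} cannot be relaxed by any condition that ignores the upper bound on the weights.

\begin{cor}\label{cor:scr}
Let $G$ be strongly connected and not scrambling, and let Assumption \ref{as:decay} hold. Then, in every dimension, every datum with $S(v^0)>0$ is dissolvable with $g(z)=Kz$.
\end{cor}

\subsection{All-to-All Networks with Distance-Dependent Floors}
Let $G$ be complete and $a_{ij}(x)=\psi_j(\|x_i-x_j\|)$, where each $\psi_j:[0,\infty)\to[0,\infty)$ is continuous and non-increasing. This includes the classical kernels and agents of unequal mass. Let $D_k(x)=\max_i\|x_i-x_k\|$ be the distance from agent $k$ to the agent farthest from it, and set
\[
\Theta^*(x^0)=\sup_{d\geq0}\int_0^d\Big(\sum_k\psi_k\big(D_k(x^0)+s\big)-K\Big)ds.
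\]

\begin{thm}\label{thm:ecc}
In every dimension and norm, $(x^0,v^0)$ is safe if $S(v^0)<\Theta^*(x^0)$. If $r=1$, $n\geq3$ and Assumption \ref{as:decay} holds, then every datum with $S(v^0)>\Theta^*(x^0)$ is dissolvable with $g(z)=Kz$.
\end{thm}

We need the following form of the argument of \cite{HL,SPBM}, also proved in the Appendix.

\begin{lem}\label{lem:scalar}
For arbitrary $G$ and floors, suppose that $\eta(A(x))\geq\varphi(S(x-x^0))$ for all $x$, where $\varphi$ is continuous and non-increasing. If $S(v^0)<\sup_{d\geq0}\int_0^d(\varphi(s)-K)\,ds$, then $(x^0,v^0)$ is safe.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:ecc}]
Put $\varphi(s)=\sum_k\psi_k(D_k(x^0)+s)$. Every off-diagonal entry in column $k$ of $A(x)$ is at least $\psi_k(D_k(x))$. The last expression in \eqref{eq:eta} takes one such entry from each column. Since $D_k(x)\leq D_k(x^0)+S(x-x^0)$, we get $\eta(A(x))\geq\varphi(S(x-x^0))$, and Lemma \ref{lem:scalar} gives the first statement.

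Now let $r=1$ and $q=1$. Let $i$ be a rightmost agent and $j\neq i$ a leftmost one. Split the flock at its midpoint:
\[
P=\{k\neq j:\ x_k^0\geq(x_i^0+x_j^0)/2\}.
\]
Along $\xi(s)=x^0+s\one_P$ we have $\xi_i-\xi_k=D_k(x^0)+s$ for $k\notin P$, and $\xi_k-\xi_j=D_k(x^0)+s$ for $k\in P$. Hence $c_P(A(\xi(s)))\leq\varphi(s)$, and the constant plan $P$ has $J\leq\Theta^*(x^0)<S(v^0)$. It is feasible because complete graphs with $n\geq3$ are flexible. Lemma \ref{lem:escape} applies.
\end{proof}

\subsection{Optimality of the Contraction Coefficient}
We return to floors of the kind used in \cite{SPBM}. Let $A(x)=\psi(S(x))A_0$, where $A_0$ is a weight matrix and $\psi:[0,\infty)\to[0,\infty)$ is continuous and non-increasing. Set
\[
\Theta^\circ(X)=\sup_{d\geq X}\int_X^d\big(\eta(A_0)\psi(s)-K\big)ds.
\]
For all-to-all unit weights $\eta(A_0)=n$, and $\Theta^\circ(S(x^0))$ is the right-hand side of \eqref{eq:source}. Part (1.) below is the known estimate (compare \cite{MT,SPBM,Cotil}). The other two parts are its converses.

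\begin{thm}\label{thm:coef}
Let $G$ be strongly connected, $r\geq1$, and $\int_0^\infty\psi(s)(1+Ks)^{-1}ds<\infty$.

\noindent(1.) Every datum with $S(v^0)<\Theta^\circ(S(x^0))$ is safe.

\noindent(2.) For all $X\geq0$ and $V_0>\Theta^\circ(X)$, some datum with $S(x^0)=X$ and $S(v^0)=V_0$ is dissolvable.

\noindent(3.) Let $n\geq3$, let all off-diagonal entries of $A_0$ equal one, and let the norm be the maximum norm. Then every datum with $S(v^0)>\Theta^\circ(S(x^0))$ is dissolvable.
\end{thm}

\begin{proof}
Part (1.) is Lemma \ref{lem:scalar} with $\varphi(s)=\eta(A_0)\psi(S(x^0)+s)$. For the other parts, note that Assumption \ref{as:decay} holds with $\bar\psi$ a multiple of $\psi$.

For (2.), take a connected cut $P$ with $c_P(A_0)=\eta(A_0)$ and a unit vector $q$. Set $x^0=X\one_Pq$ and $v^0=V_0\one_Pq$, and pick $\alpha\in P$, $\beta\notin P$. The constant plan $P$ is feasible by Lemma \ref{lem:reset}. It has $S(\xi(s))=X+s$, so $J\leq\Theta^\circ(X)<V_0$, and Lemma \ref{lem:escape} applies.

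For (3.), let $l$ be a coordinate in which the spread of $v^0$ is attained. Put $q=(1,\dots,1)\in\R^r$ and $\Pi z=z^{(l)}q$. This is a projection of norm one. The velocities $\Pi v_k^0$ have spread $S(v^0)$, attained in the direction $q$. Choose $i\neq j$ such that some coordinate of $x_i^0-x_j^0$ equals $S(x^0)$. For the projected datum, the constant plan $P=\{i\}$ is feasible, with $S(\xi(s))=S(x^0)+s$ and $c_P(A_0)=n$. Thus $J\leq\Theta^\circ(S(x^0))<S(v^0)$, and the last statement of Lemma \ref{lem:escape} applies.
\end{proof}

The same lemmas show that the classical estimate for linear consensus is sharp at every time.

\begin{cor}\label{cor:linear}
Let $G$ be strongly connected, $A_0$ a weight matrix and $T>0$. Over all continuous weight matrices $W(t)\geq A_0$ and all non-constant $z\in\R^n$,
\[
\sup\frac{S(\Phi_W(T,0)z)}{S(z)}=e^{-\eta(A_0)T}.
\]
\end{cor}

\begin{proof}
The upper bound is Lemma \ref{lem:ineq} with $g=0$. For the lower bound, apply Lemma \ref{lem:track} with $B=A_0$, a cheapest connected cut $P$, $z^0=\one_P$ and $R=I$. Then replace $W^N$ by a continuous majorant that is close in $L^1$, and use \eqref{eq:stoch} and \eqref{eq:duh}.
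\end{proof}

\section{Examples}
\subsection{Example 1. The Gain over the Classical Condition}
Take five agents at $x^0=(0,1,2,3,4)$, with all-to-all floors $e^{-|x_i-x_j|}$. The distances $D_k(x^0)$ are $(4,3,2,3,4)$. For $0\leq K<H$ we have
\[
\sup_{d\geq0}\int_0^d(He^{-s}-K)\,ds=H-K-K\ln(H/K),
\]
where the last term is zero for $K=0$. For $K\geq H$ the supremum is zero. Condition \eqref{eq:source} uses $H=5e^{-4}\approx0.092$, whereas the exact threshold uses $H=2e^{-4}+2e^{-3}+e^{-2}\approx0.272$. For $K=0.1$, condition \eqref{eq:source} accepts no velocities at all, and the exact threshold is about $0.072$. For $K=0$, the ratio of the two thresholds tends to infinity when $x^0$ is dilated.

\subsection{Example 2. The Splitting May Have to Change}
The worst cases in Theorems \ref{thm:ecc} and \ref{thm:coef} use one cut. In general \eqref{eq:Theta} cannot be reduced in this way. Take the directed triangle with $K=0$, $x^0=(0,0,0)$, $0<\varepsilon<1$ and
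\[
a_{12}=e^{-|x_1-x_2|},\qquad a_{23}=\varepsilon e^{-\varepsilon|x_2-x_3|},\qquad a_{31}=e^{-|x_3-x_1|}.
\]
The cuts $\{1\},\{2\},\{3\}$ cost $a_{12},a_{23},a_{31}$, respectively. So every route that keeps one cut has $\sup J=1$. Now use $\{2\}$ for the length $d=\ln(1/\varepsilon)$, and $\{2,3\}$ afterwards. This gives
\[
\Theta(x^0)\leq1-e^{-\varepsilon d}+e^{-d}\leq\varepsilon\big(1+\ln(1/\varepsilon)\big),
\]
which tends to zero with $\varepsilon$.

\subsection{Example 3. The Directed Ring of Four Agents}
Let agent $k$ listen to agent $k+1$ modulo $4$, with weight $w_k\geq1$. For constant weights, the eigenvalues of $L_W$ solve $\prod_k(1+\lambda/w_k)=1$. Suppose $\lambda\neq0$ and $\operatorname{Re}\lambda>-1$. If $\lambda$ is real, the four factors are positive and lie on one side of $1$. Otherwise their arguments have one sign and are smaller than $\pi/2$ in absolute value. In neither case is the product $1$. So every constant choice converges with exponent at least $1$.

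Nevertheless the cut $P=\{1,2\}$ has cost zero. Let the even agents copy their successors, then the odd agents, then the even and the odd agents again. This turns $(z_1,z_2,z_3,z_4)$ into $(z_1,z_1,z_3,z_3)$, so it is the reset $R^P_{13}$. By Corollary \ref{cor:linear}, time-varying weights that never drop below $1$ preserve almost the entire spread over any given horizon.

\section{Discussion}
The results identify where conditions such as \eqref{eq:source} lose information. Nothing is lost by using the contraction coefficient, since admissible weights come arbitrarily close to the rate it predicts. The loss comes from replacing individual distances by the diameter. For all-to-all networks on the line, \eqref{eq:new} recovers all of it. We have not decided the data that lie exactly on a positive threshold, and we have not treated the collision avoidance model of \cite{SPBM}.

\subsection{Additional Information on the Network}
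Our dissolving weights are bounded, but the bound depends on the datum and may be large. A prescribed upper bound, symmetry, or constant weights can therefore give larger flocking regions, as in \cite{DQ,Cotil,HKPZ}. Likewise, the internal dynamics enter only through $K$, and a particular nonlinear $g$ may behave better than the linear worst case.

\subsection{Higher Dimensions}
Lemma \ref{lem:escape} holds in every dimension. The decomposition of the velocities into nested cuts, used in step a), is specific to the line. For $r\geq2$ and general floors, the exact set of safe data remains open.

\subsection{The Exceptional Graphs}
Some exception is needed in Theorem \ref{thm:main}(2.). For $n=2$ the sign of $v_1-v_2$ cannot change. Two approaching agents must then pass each other before they can separate, so their threshold depends on more than $S(v^0)$. We do not determine the safe set for the other scrambling digraphs whose underlying graph is complete bipartite or a pentagon. Theorem \ref{thm:coef}(2.) and Corollary \ref{cor:linear} do cover them.

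\appendix
\begin{proof}[Proof of Lemma \ref{lem:ineq}]
The case of identically vanishing $V$ is trivial. Otherwise $V$ is positive and locally Lipschitz. Fix a time at which it is differentiable. Choose $i,j$ and a functional $\ell$ of norm one with $\ell(v_i-v_j)=V$. The non-negative function $V-\ell(v_i-v_j)$ vanishes at this time, so $\dot V=\ell(\dot v_i-\dot v_j)$.

Set $u_k=\ell(v_k-v_j)/V$. Then $u_k\leq1$ and $1-u_k=\ell(v_i-v_k)/V\leq1$, so $u_k\in[0,1]$. Also $u_i=1$ and $u_j=0$. The definition of $\mu$ gives $\ell(H(v_i-v_j))\leq\mu(H)V$ for every matrix $H$. Integrating $D_zg$ along the segment from $v_j$ to $v_i$, we get $\ell(g(t,v_i)-g(t,v_j))\leq KV$. Since $w\geq A(x)$,
\[
\frac{\dot V}{V}\leq K-\sum_ka_{ik}(1-u_k)-\sum_ka_{jk}u_k.
\]
Let $p_P$ be the measure of the set of $\theta\in[0,1)$ with $\{k:u_k>\theta\}=P$. Then $p$ is a probability vector, $u=\sum_Pp_P\one_P$, and every $P$ with $p_P>0$ contains $i$ and omits $j$. The two sums above add up to
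\[
\sum_Pp_P\Big(\sum_{k\notin P}a_{ik}+\sum_{k\in P}a_{jk}\Big)\geq\sum_Pp_P\,c_P(A(x))\geq\eta(A(x)).
\]
For $r=1$ we take $\ell$ to be the identity, and $p_P$ is then as stated.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reset}]
We first recall the argument of Nehaniv and Rhodes that $(i,j)\in E$ implies $C_{ji}\in\F$. Take a simple directed cycle $k_1\to k_2\to\dots\to k_h\to k_1$ with $k_1=j$ and $k_h=i$. Let $k_1,\dots,k_h$ copy their successors, in this order. The values on the cycle change from $(y_1,\dots,y_h)$ to $(y_2,\dots,y_h,y_2)$. That is, the last $h-1$ values are shifted cyclically, and the first becomes equal to the last. After $h-1$ rounds we have $(y_h,y_2,\dots,y_h)$, which is the action of $C_{ji}$. So $\F$ contains both copies along every edge of $\Gamma$.

Place a token on every vertex, red on $P$ and blue on $P^c$. Interpret $C_{ij}$ as moving the entire pile at $i$ to $j$. If the factors of a product $M$ are read from left to right, then $(Mz)_k$ is the value of $z$ at the final position of token $k$. Hence $R^P_{\alpha\beta}\in\F$ if moves along edges of $\Gamma$ can gather the red tokens at $\alpha$ and the blue ones at $\beta$.

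We use a standard fact about pebble motion: on a connected graph, $h$ piles can be slid through empty vertices so as to occupy any prescribed set of $h$ vertices, in some order. To see this, take a leaf of a spanning tree. If it must be filled, bring the nearest pile. If it must be emptied, shift the piles along the path to the nearest empty vertex. Then delete the leaf and use induction.

For (1.), gather each color along a spanning tree of its own side, at any chosen vertex of that side. This settles the case $\alpha\in P$, $\beta\notin P$. In general, slide the two piles to $\{\alpha,\beta\}$.

For (2.), some edge has both ends of one color, since $\Gamma$ is not bipartite. Merge its two tokens. In a triangle this leaves two piles, which can be exchanged through the third vertex. Otherwise let $o$ be a vertex with at least three neighbors. While there are $h\geq3$ piles, we have $h\leq n-1$, so we can slide them until $o$ is empty and three of its neighbors are occupied. Two of these three piles have the same color, and we merge them at $o$. We end with one pile of each color. Two piles on neighbors of $o$ can be exchanged through $o$ and a third neighbor. Slides are reversible, so in both cases the piles can be placed on $\alpha,\beta$ in either order.
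\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
The constants in $O(\cdot)$ do not depend on $N$. Add $N^3$ to the weight of one link $(k,l)$ of $B$ for a time $N^{-2}$. The generator becomes $L_B+N^3(C_{kl}-I)$. Since $C_{kl}^2=C_{kl}$,
\[
e^{N(C_{kl}-I)}=C_{kl}+e^{-N}(I-C_{kl}).
\]
By \eqref{eq:duh}, the transition matrix is therefore $C_{kl}+O(N^{-2})$. Consequently, any fixed element of $\F$ is realized up to $O(N^{-2})$ by a burst of duration $O(N^{-2})$, with weights at least $B$.

Let $i\in P$ and $j\notin P$ attain the minima in $c=c_P(B)$. Then $R^P_{ij}\in\F$ by Lemma \ref{lem:reset}. Moreover $(L_B\one_P)_i-(L_B\one_P)_j=-c$. With $\tau=T/N$, this gives
\[
R^P_{ij}\,e^{\tau L_B}\one_P\zeta\equiv\big(e^{-c\tau}+O(N^{-2})\big)\one_P\zeta.
\]
For large $N$, divide $[0,T]$ into $N$ periods of length $\tau$. Begin the first period with a burst for $R$, end every period with a burst for $R^P_{ij}$, and use the weights $B$ at all other times. Each period creates an error $O(N^{-2})$ in the seminorm $S$, and by \eqref{eq:stoch} earlier errors do not grow. Hence $\Delta_N=O(N^{-1})$ after every burst, and in particular at $T$.

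Between consecutive bursts the solution changes by $O(N^{-1})$. The bursts take total time $O(N^{-1})$, and $\Delta_N$ stays bounded during them. Thus $\int_0^T\Delta_N=O(N^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Assumption \ref{as:decay} forces $\bar\psi(s)\to0$. By dominated convergence there is $\rho\geq1$ with
\begin{equation}\label{eq:tail}
n\int_0^\infty\frac{\bar\psi(\rho-1+\sigma)}{m/4+K\sigma}\,d\sigma\leq\frac14.
\end{equation}
Fix a feasible plan with gap at least $\rho$ and $\max J\leq V_0-m$. Let $Q=P(d)$ be its last cut. We take $g(z)=Kz$ and first construct weights that depend on time alone. For such weights, $v(t)=e^{Kt}z(t)$ with $z(t)=\Phi_W(t,0)v^0$.

\noindent\textit{a) Following the Plan:} Subdivide the pieces of the plan. On each resulting closed interval $I$, let $B$ be the weight matrix with $b_{ij}=\varepsilon+\max_{s\in I}a_{ij}(\xi(s))$ for $(i,j)\in E$. For a fine subdivision and small $\varepsilon>0$,
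\[
U(s):=V_0-\int_0^s\big(c_{P(u)}(B(u))-K\big)du\geq\frac m2,\qquad0\leq s\leq d.
\]
By continuity and translation invariance of $A$, there is $\delta\in(0,1/2]$ such that
\begin{equation}\label{eq:tube}
S(x-\xi(s))\leq2\delta\ \Longrightarrow\ A(x)\leq B(s).
\end{equation}
Introduce time by $\dot s=U(s)$, $s(0)=0$. Then $s(T)=d$ for a finite $T$. On each piece, $\dot U=(K-c_P(B))U$ and $\dot\xi=U\one_Pq$.

Apply Lemma \ref{lem:track} on each of these finitely many time intervals. On the first, take $R=R^{P(0)}_{\alpha\beta}$. On a later one with cut $P$, take $R=R^P_{\alpha'\beta'}$, with $\alpha'$ inside and $\beta'$ outside the preceding cut. These resets lie in $\F$ by feasibility and Lemma \ref{lem:reset}. By \eqref{eq:stoch}, errors from earlier intervals do not grow. We obtain piecewise constant weights $W^N\geq B$ on $[0,T]$ for which $S(v-U\one_Pq)\to0$, both in $L^1(0,T)$ and at $T$. With $\zeta=e^{-KT}U(d)$, it follows that
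\begin{equation}\label{eq:conv}
\sup_{t\leq T}S\big(x(t)-\xi(s(t))\big)\to0,\qquad S\big(z(T)-\zeta\one_Qq\big)\to0\qquad(N\to\infty).
\end{equation}

\noindent\textit{b) Separation:} For $t>T$ put
\[
\sigma(t)=\frac m4\int_0^{t-T}e^{Ku}du,\qquad\gamma(t)=\bar\psi\big(\rho-1+\sigma(t)\big).
\]
Extend $W^N$ by giving weight $\gamma(t)$ to the links between $Q$ and $Q^c$, in either direction, and weight $\bar\psi(0)$ to the other links. Then $S(L_{W^N(t)}\one_Qq)\leq n\gamma(t)$. Since $\dot\sigma=m/4+K\sigma$, Duhamel's formula and \eqref{eq:tail} give
\[
S\big(\Phi_{W^N}(t,T)\one_Qq-\one_Qq\big)\leq n\int_T^\infty\gamma(u)\,du\leq\frac14.
\]
The function $W^N$ is bounded and has finitely many jumps. Replace it by a bounded continuous weight matrix $\omega(t)\geq W^N(t)$ within $1/N$ of it in $L^1(0,\infty)$. By \eqref{eq:duh}, this changes $z$ by $O(1/N)$ uniformly in time.

Fix a large $N$, and let $(x^*,v^*)$ be the solution for the weights $\omega$. By \eqref{eq:conv}, we have $S(x^*(t)-\xi(s(t)))\leq\delta$ on $[0,T]$, and $S(e^{-Kt}v^*(t)-\zeta\one_Qq)\leq\zeta/2$ for $t\geq T$. So for $i\in Q$, $j\notin Q$ and $t\geq T$,
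\begin{equation}\label{eq:sep}
\ell(v_i^*-v_j^*)\geq\frac m4e^{K(t-T)},\qquad\ell(x_i^*-x_j^*)\geq\rho-\delta+\sigma(t).
\end{equation}
In particular, $S(x^*)\to\infty$ and $\liminf S(v^*)>0$.

\noindent\textit{c) Admissibility:} For every $t\geq0$,
\begin{equation}\label{eq:ok}
S(x-x^*(t))\leq\delta\ \Longrightarrow\ A(x)\leq\omega(t).
\end{equation}
For $t\leq T$ this follows from \eqref{eq:tube}. For $t>T$, by \eqref{eq:sep}, agents on opposite sides of $Q$ are at distance at least $\rho-1+\sigma(t)$ in $x$, and Assumption \ref{as:decay} applies. Take a smooth $\chi:(\R^r)^n\to[0,1]$ with $\chi(0)=1$ and support in $\{S<\delta\}$. For $(i,j)\in E$ define
\[
w_{ij}(t,x)=\chi\big(x-x^*(t)\big)\,\omega_{ij}(t)+\big(1-\chi(x-x^*(t))\big)\,\bar\psi(0).
\]
By \eqref{eq:ok} and $a_{ij}\leq\bar\psi(0)$, these weights satisfy Assumption \ref{as:adm}. They agree with $\omega$ along $x^*$, so $(x^*,v^*)$ is the solution of \eqref{eq:model}.

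\noindent\textit{d) Projections:} Let $g(z)=Kz+\Lambda(\Pi-I)z$ with $\Lambda>K$. Then $\mu(Dg)\leq K+\Lambda(\|\Pi\|-1)=K$. For the weights $\omega$ and the datum $(x^0,\hat v^0)$, the solution is
\[
\hat v(t)=v^*(t)+e^{(K-\Lambda)t}\,\Phi_\omega(t,0)(\hat v^0-v^0).
\]
Thus $S(\hat v-v^*)\to0$, and for large $\Lambda$ we have $\sup_tS(\hat x-x^*)\leq\delta/2$. So \eqref{eq:ok} holds with $\hat x$ and $\delta/2$ in place of $x^*$ and $\delta$, and step c) applies again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Let $V_0=S(v^0)>0$, $s(t)=\int_0^tV$ and $F(d)=\int_0^d(\varphi-K)$. Since $S(x(t)-x^0)\leq s(t)$, Lemma \ref{lem:ineq} gives $\dot V\leq(K-\varphi(s))V$. Hence $V+F(s)\leq V_0$.

Let $d^*$ be the first point with $F(d^*)=V_0$. The function $F$ later exceeds $V_0$ and $\varphi$ is non-increasing, so $\varphi(d^*)>K$. As $V>0$, the function $s(t)$ never reaches $d^*$. Therefore $S(x(t))\leq S(x^0)+d^*$ and $V(t)\leq V_0e^{-(\varphi(d^*)-K)t}$.
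\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} D. Angeli and P.-A. Bliman. Tight estimates for convergence of some non-stationary consensus algorithms. arXiv:0706.0630, 2007.
\bibitem{BPS} B. Bonnet, N. Pouradier Duteil and M. Sigalotti. Consensus formation in first-order graphon models with time-varying topologies. arXiv:2111.03900, 2021.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263, 2026.
\bibitem{Cotil} A. Cotil. Flocking of the Cucker-Smale and Motsch-Tadmor models on general weighted digraphs via a probabilistic method. arXiv:2202.04899, 2022.
\bibitem{CS} F. Cucker and S. Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{DQ} J.-G. Dong and L. Qiu. Flocking of the Cucker-Smale model on general digraphs. \emph{IEEE Trans. Automat. Control}, 62, 2017.
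\bibitem{HKPZ} S.-Y. Ha, J. Kim, J. Park and X. Zhang. Complete cluster predictability of the Cucker-Smale flocking model on the real line. \emph{Arch. Ration. Mech. Anal.}, 231, 2019.
\bibitem{HL} S.-Y. Ha and J.-G. Liu. A simple proof of the Cucker-Smale flocking dynamics and mean-field limit. \emph{Commun. Math. Sci.}, 7, 2009.
\bibitem{HNP} G. Horv\'ath, C. L. Nehaniv and K. Podoski. The maximal subgroups and the complexity of the flow semigroup of finite (di)graphs. arXiv:1705.09577, 2017.
\bibitem{MT} S. Motsch and E. Tadmor. Heterophilious dynamics enhances consensus. \emph{SIAM Review}, 56, 2014.
\bibitem{RMB} O. Ron, M. Margaliot and M. S. Branicky. Switching between linear consensus protocols: a variational approach. Preprint, 2014.
\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 2006.
\bibitem{SPBM} C. Somarakis, E. Paraskevas, J. S. Baras and N. Motee. Convergence analysis of classes of asymmetric networks of Cucker-Smale type with deterministic perturbations. arXiv:1605.02411, 2016.
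\end{thebibliography}
\end{document}
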